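# How weak can a synchronizing pulse be? Coupling thresholds for infinite populations of quadratic integrate-and-fire neurons

Claude

*Autonomous unpublished manuscript*

**Abstract**

Whether a population of spiking neurons oscillates depends on the shape of the pulses that the neurons exchange. This dependence has been mapped out one pulse at a time. Here, I ask how strong the coupling must be if the shape may be chosen freely. I consider quadratic integrate-and-fire neurons in the thermodynamic limit, with current-based coupling $J$, drive $I_0$, voltage-dependent pulses $0\le p\le1$, and Cauchy noise or Lorentzian heterogeneity of width $\gamma$. Initial voltages may have any distribution that is independent of the disorder. I prove that for $|J|<2\pi\gamma$ every solution converges to an asynchronous state, whatever the pulse, the drive, and the synaptic rise and decay times. The constant is optimal: instantaneous pulses with a unit jump at the spike approach it at strong drive. Instantaneous inhibitory pulses that are symmetric about the spike need $|J|>I_0$ to generate oscillations, however small $\gamma>0$ is, and the factor one is again optimal. With arbitrary delays, linear kinetics and finitely many populations, the optimal threshold for forgetting initial conditions is $\pi\gamma$. For Gaussian heterogeneity with standard deviation $\sigma$, this last threshold lies between $1.90\sigma$ and $2.51\sigma$.

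## 1 Introduction

Collective rhythms arise when synaptic interactions pull neurons together faster than noise and heterogeneity drive them apart. For quadratic integrate-and-fire (QIF) neurons, or equivalently $\theta$-neurons, this competition can be studied without assuming weak coupling. If the disorder is of Cauchy type, the firing rate $R$ and mean voltage $V$ of an infinite population obey two exact equations, the RV dynamics (Ott and Antonsen, 2008; Luke et al., 2013; Montbrió et al., 2015).

Pietras (2024) used these equations to compare voltage-dependent pulses of different shapes. In his phase diagrams, inhibition synchronizes easily if the pulse leans towards the phase after the spike, and excitation does so if it leans the other way. Symmetric pulses need very strong inhibition. He also derived the RV dynamics for pulses that trigger synapses with finite rise and decay times.

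### 1.1 The weakest synchronizing pulse

A voltage-dependent pulse $p(v)$ stands for a degree of synaptic activation, so it is natural to let it range between $0$ and $1$. Then $|J|$ is the largest current that the synapses can deliver. This raises a question that has no counterpart for $\delta$-spikes, whose height is infinite: *what is the smallest $|J|$ with which some pulse can sustain a rhythm?*

Bifurcation analysis cannot settle this. The answer has to cover all pulses at once. It must also exclude oscillations that are not born at an equilibrium and, once synaptic kinetics raise the dimension, quasiperiodic and chaotic activity.

### 1.2 Synopsis & outline

In Section 2, I view the RV dynamics as a flow in the hyperbolic plane. There, disorder shrinks lengths at an explicit rate, and the slope of the mean pulse activity has a bound that does not depend on the pulse.

Section 3 contains the results, all for the thermodynamic limit and current-based synapses. For one population with Cauchy disorder and kinetics of order at most two, the answer to the question is $2\pi\gamma$ (Theorem 1). For instantaneous pulses, the observed link between skewness and the sign of the coupling becomes a global theorem when the common input cannot turn negative (Theorem 2). For general networks, the threshold for forgetting initial conditions is $\pi\gamma$, and a similar bound holds for Gaussian heterogeneity (Theorem 3).

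I discuss earlier work in Section 4 and conclude in Section 5. The proofs are in Appendices A–D.

## 2 Collective dynamics for arbitrary pulses

### 2.1 Network model

With time in units of the membrane time constant, the model of Pietras (2024) reads

$$
\begin{gathered}
\dot v_j=v_j^2+u(t)+\gamma\,[c\,\eta_j+(1-c)\xi_j(t)],\qquad u=I_0+JS,\\
\tau_d\dot S=-S+U,\qquad \tau_r\dot U=-U+\langle p(v_j)\rangle .
\end{gathered}\tag{1}
$$

A neuron spikes at $v=+\infty$ and is reset to $-\infty$. The $\eta_j$ are standard Lorentzian variables, the $\xi_j$ are independent standard Cauchy white noises, $c\in[0,1]$, and $\gamma>0$. The coupling is *instantaneous* if $\tau_r=\tau_d=0$.

A *pulse* is any Borel function $p$ of $v$, or of $\theta=2\arctan v$, with values in $[0,1]$. Any bounded shape can be brought into this form by redefining $I_0$ and $J$.

In the thermodynamic limit, a Lorentzian voltage distribution with center $V$ and half-width $x=\pi R$ remains Lorentzian (Montbrió et al., 2015; Pietras et al., 2023). The point $w=V+ix$ of the upper half-plane $\mathbb H$ obeys

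$$
\dot w=w^2+z+u(t),\qquad z=i\gamma .\tag{2}
$$

On this *Lorentzian manifold*, the mean pulse activity is the Poisson integral

$$
P(w)=\frac1{2\pi}\int_{-\pi}^{\pi}p\big(V+x\tan\tfrac\phi2\big)\,d\phi .
$$

I allow any initial voltage distribution that is independent of the disorder. The neurons that start at a given $v_0$ form a Lorentzian of zero width. The distribution $\mathcal W_t$ at time $t$ is therefore the mixture, over $v_0$, of the Lorentzians that solve (2) with $w(0)=v_0$. A *solution* of (1) always means such a mean-field solution.

For constant $u$, the only fixed point of (2) in $\mathbb H$ is $w=i\sqrt{u+i\gamma}$. It is an *asynchronous state* if $u=I_0+JP(w)$. Distances between voltage distributions are measured in total variation,
$$\|\mathcal W-\tilde{\mathcal W}\|=\sup_{0\le p\le1}\Big|\int p\,d(\mathcal W-\tilde{\mathcal W})\Big| .$$

### 2.2 RV dynamics in the hyperbolic plane

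Let $d$ be the distance in $\mathbb H$ defined by the length element $|dw|/x$. Differentiating the Poisson kernel gives

$$
x\,(P_V,P_x)=\frac1{2\pi}\int_{-\pi}^{\pi}p\big(V+x\tan\tfrac\phi2\big)\,(\sin\phi,-\cos\phi)\,d\phi .\tag{3}
$$

The positive part of a unit sinusoid has integral $2$ over a period, so every pulse satisfies

$$
\Lambda(p):=\sup_{\mathbb H}\,x|\nabla P|\le 1/\pi .\tag{4}
$$

This is the classical Schwarz inequality for harmonic functions.

Next, let $\delta w$ be a variation of a solution of (2), and put $e=\delta w/x$. Since $\dot x=\operatorname{Im}z+2xV$,

$$
\dot e=(2ix-a)\,e+a\,\frac{\delta u}{\operatorname{Im}z},\qquad a=\frac{\operatorname{Im}z}{x}>0 .\tag{5}
$$

Thus the intrinsic dynamics only rotates $e$, while the disorder shrinks it.

**Lemma 1.** *Fix $z\in\mathbb H$ and $L>0$. Consider (2) with measurable inputs $|u|\le L$ and initial values in $\mathbb H\cup\mathbb R\cup\{\infty\}$. All solutions lie in one compact subset of $\mathbb H$ for $t\ge1$. Moreover, there is $a_0>0$ such that any two solutions, with inputs $u$ and $\tilde u$, satisfy for $t\ge t_0\ge1$*

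$$
d(w(t),\tilde w(t))\le\min\{1,e^{-a_0(t-t_0-1)}\}\,d(w(t_0),\tilde w(t_0))+\frac{\sup_{s\ge t_0}|u(s)-\tilde u(s)|}{\operatorname{Im}z}.\tag{6}
$$

For instantaneous coupling, put $q=I_0+Jp$ and $Q=I_0+JP$. The RV dynamics is then planar:

$$
\dot x=\gamma+2xV,\qquad \dot V=V^2-x^2+Q(x,V).\tag{7}
$$

I say that the population *oscillates* if (7) has a unique equilibrium, this equilibrium is repelling, and every other orbit converges to a nonconstant periodic orbit.

**Lemma 2.** *If $q\ge0$, then (7) has exactly one equilibrium, and the Jacobian there has positive determinant. If its trace $4V+Q_V=(xQ_V-2\gamma)/x$ is also positive, the population oscillates.*

## 3 Coupling thresholds

### 3.1 Arbitrary pulses with rise and decay times

**Theorem 1.** *Consider (1) with any pulse $p$.*

*(i) If $|J|<2\pi\gamma$, then for all $I_0\in\mathbb R$ and $\tau_r,\tau_d\ge0$, every solution converges to an asynchronous state.*

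*(ii) Let the coupling be instantaneous. If the limits $p(\pm\infty)$ exist and $J\,[p(+\infty)-p(-\infty)]>2\pi\gamma$, the population oscillates for all sufficiently large $I_0$.*

*(iii) For every $J$ with $|J|>2\pi\gamma$ and every $\delta>0$, there are a drive $I_0$ and a smooth single-peaked pulse supported in $|\theta-\pi|<\delta$ for which the instantaneously coupled population oscillates.*

By (4) and (5), feedback can overcome the contraction of lengths only if $|J|\ge\pi\gamma$. A rhythm has to overcome the contraction of areas, which is twice as fast. For the planar system this is Dulac's criterion with weight $x^{-2}$. The substance of (i) is that two additional synaptic variables do not lower the constant.

*Remark 1.* By (ii), any inhibitory pulse that jumps from $0$ to $1$ at the spike approaches the bound at strong drive. The way in which it decays afterwards is irrelevant.

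*Remark 2.* The proof of (i) needs only that $p$ is bounded and $|J|\Lambda(p)<2\gamma$. For $0\le r<1$, the Kato–Jones pulses of Pietras (2024) are

$$
p_{r,\varphi,\psi}=1+\frac{1-r^2}{1-r\cos\varphi}\operatorname{Re}\frac{e^{-i\varphi}Z}{1-rZ},\qquad Z=e^{i(\theta-\psi)} .
$$

Hence $P$ is the real part of a Möbius map from $\mathbb H$ onto a disc of radius $1/(1-r\cos\varphi)$. By the Schwarz–Pick lemma, $\Lambda$ is half this radius. In his normalization, every solution thus becomes asynchronous if $|J|<4\gamma(1-r\cos\varphi)$.

### 3.2 Symmetric and skewed pulses

Positive voltages precede the spike and negative voltages follow it. I call a pulse *left-skewed* if $p(v)\ge p(-v)$ for all $v>0$, and *right-skewed* if the reverse inequality holds. Symmetric pulses are both.

**Theorem 2.** *Consider (1) with instantaneous coupling, and let $q=I_0+Jp$.*

*(i) If $0\le q(v)\le q(-v)$ for all $v\ge0$, then for every $\gamma>0$ there is exactly one asynchronous state, and every solution converges to it.*

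*(ii) If $\inf q>0$ and $q(v)\ge q(-v)$ for all $v>0$, with strict inequality on a set of positive measure, the population oscillates for all sufficiently small $\gamma$.*

*(iii) For $p=v^2/(v^2+M^2)$ and any fixed $M,\gamma>0$, system (7) has periodic orbits along a sequence of parameters with $J<0$, $I_0\to\infty$ and $|J|/I_0\to1$.*

By (i), symmetric or left-skewed inhibition can sustain a rhythm only if $|J|>I_0$. The pulses in (iii) are the symmetric Rectified-Poisson pulses scaled to height one, so the factor one in front of $I_0$ is optimal. A well-shaped inhibitory pulse therefore has to compete only with the disorder, whereas a symmetric one has to outweigh the entire drive.

Likewise, symmetric or right-skewed excitation never sustains a rhythm when $I_0\ge0$, however large $J$ is. None of these exclusions assumes that the pulse is single-peaked.

### 3.3 Delays, several populations and Gaussian heterogeneity

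Now let finitely many populations, with pulses $p_l$, receive the common inputs

$$
u_k(t)=I_k(t)+\sum_l\int_{[0,\infty)}\langle p_l\rangle(t-s)\,K_{kl}(ds).\tag{8}
$$

The drives $I_k$ are bounded, and the activities $\langle p_l\rangle\in[0,1]$ are prescribed for $t<0$. The $K_{kl}$ are finite signed measures, which covers all delays and stable linear kinetics. The coupling strength is $\bar J=\max_k\sum_l|K_{kl}|([0,\infty))$.

I consider two cases. In the *Cauchy case*, the disorder is that of (1). In the *Gaussian case*, there is no noise, and each neuron receives a quenched input $\eta$ drawn from $\mathcal N(0,\sigma^2)$. An asynchronous state is then a self-consistent mixture, over $\eta$, of the Lorentzians $i\sqrt{u_k+\eta}$. For $u_k+\eta<0$, this means a point mass at the resting potential.

**Theorem 3.** *Let $J_*=\pi\gamma$ in the Cauchy case and $J_*=\pi\sigma/\sqrt e$ in the Gaussian case.*

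*(i) If $\bar J<J_*$, the voltage distributions of any two solutions of the network (8) approach each other in every population. If the drives are constant, they converge to the unique asynchronous state.*

*(ii) If $\bar J>\pi\gamma$, respectively $\bar J>\sqrt{2\pi}\,\sigma$, a single population with instantaneous coupling can have three asynchronous states.*

*(iii) In the Cauchy case, an asynchronous state of a single population can have an unstable pair of complex eigenvalues for every $\bar J>\pi\gamma$ if the kernel is a pure delay. With eight equal first-order stages, this can happen for every $\bar J>\pi\gamma\sec^8(\pi/8)\approx1.88\,\pi\gamma$.*

*Remark 3.* Between $\pi\gamma$ and $2\pi\gamma$, model (1) can have several asynchronous states but no rhythm. Theorem 1 therefore cannot follow from a contraction of distances.

## 4 Discussion

### 4.1 Previous approaches to synchronization thresholds

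The closest work is that of Pietras (2024). He showed that, with instantaneous coupling, a Hopf bifurcation requires input that depends on $V$, and he inferred the skewness rule from Hopf conditions and phase diagrams. Other specific pulses were treated by Luke et al. (2013), Ratas and Pyragas (2016) and Jüttner et al. (2021). For $\delta$-spikes with first-order kinetics, Devalle et al. (2017) found a largest ratio of heterogeneity to drive that permits a Hopf bifurcation. Gaussian populations have been studied through stationary theory and rational approximations (Pyragas and Pyragas, 2022; Pietras and Montbrió, 2024). I know of no earlier global threshold for QIF networks that covers all bounded pulses.

There are analogues for phase oscillators. Dietert (2016) proved a global stability bound for the Kuramoto model. Tanaka (2014) showed that square waves entrain best under an amplitude constraint. The optimal pulses in Theorem 1 operate at strong drive, where a phase description applies (Clusella et al., 2022). The theorem says that leaving this regime never lowers the threshold.

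Several tools are borrowed:

- Hyperbolic geometry was used for oscillator ensembles by Chen et al. (2017).
- Attraction to the Lorentzian manifold, which follows from Lemma 1, was shown by Pietras et al. (2023).
- That area contraction implies convergence is due to Smith (1986) and Li and Muldowney (1995). I prove the version I need directly.
- The comparison in Theorem 2 adapts Filippov's transformation for Liénard equations (see Zhang et al., 1992).
- Theorem 3(i) is a small-gain argument.

### 4.2 Can synaptic kinetics outperform an instantaneous pulse?

Instantaneous $\delta$-spikes do not make a Lorentzian population oscillate, but a synaptic decay time can. One might therefore expect kinetics to help every pulse. Theorem 1 shows that no choice of rise and decay times improves on the best instantaneous pulses.

Longer cascades and true delays can do better, by Theorem 3(iii), but by at most a factor of two. The examples that achieve this use almost silent neurons, with the edge of the pulse placed at the resting potential.

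## 5 Conclusions & Outlook

For bounded pulses and Cauchy disorder, three coupling scales organize the mean-field dynamics. Below $\pi\gamma$, every network forgets its initial state. Below $2\pi\gamma$, a single population with rise and decay times still becomes asynchronous. Instantaneous symmetric inhibition needs a coupling larger than the drive.

Several points remain open. I have proved optimality of $2\pi\gamma$ over all time constants together, and for fixed positive time constants the true threshold may be larger. I do not know whether Theorem 1(i) extends to cascades of three to seven stages, or what the optimal Gaussian constant is. Finite networks and conductance-based synapses are not covered.

## Appendix

### A Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Write $w=-\dot y/y$, where $y\not\equiv0$ solves $\ddot y+(z+u)y=0$. The quantity $-\operatorname{Im}(\dot y\bar y)=x|y|^2$ is initially nonnegative and has derivative $(\operatorname{Im}z)|y|^2$. Hence $w(t)\in\mathbb H$ for $t>0$.

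For $t\ge1$, normalize $|y(t)|^2+|\dot y(t)|^2=1$. Then

$$
\frac{x(t)}{1+|w(t)|^2}=x(t)|y(t)|^2\ge\operatorname{Im}z\int_{t-1}^t|y|^2\,ds .
$$

The normalized solutions on a unit interval have uniformly bounded second derivatives, so they are precompact in $C^1$. No limit of them is identically zero. The right-hand side thus has a positive lower bound depending only on $z$ and $L$, which confines $w(t)$ to a compact set.

To prove (6), join the two states at time $t_0$ by a geodesic and interpolate the inputs linearly. For the variation along this family, (5) gives

$$
\frac{d}{dt}|e|\le a\,\big(-|e|+|u-\tilde u|/\operatorname{Im}z\big).
$$

Here $a>0$ always, and $a\ge a_0$ for $t\ge t_0+1$ by the first part. Integrating in time and then along the family yields (6). ∎

*Proof of Lemma 2.* Let $w(u)=i\sqrt{u+i\gamma}$, so that $u=x^2-V^2$ and $dw/du=-1/(2w)$. Equilibria correspond to the zeros of $D(u)=u-Q(w(u))$. One exists because $Q$ is bounded. The Jacobian determinant there is

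$$
4|w|^2+2VQ_V-2xQ_x=4|w|^2D'(u).
$$

If $q\ge0$, formula (3) gives $x|\nabla Q|\le Q$. At a zero of $D$ we have $Q=u<x^2$, so $|1-D'|\le u/(2x|w|)<1/2$. Every zero is an upward crossing, so there is only one. The last claim follows from Lemma 1 and the Poincaré–Bendixson theorem. ∎

### B Proof of Theorem 1

For $J=0$, part (i) follows from Lemma 1. Let $J\ne0$ and $n=|J|\Lambda(p)/\gamma<2$.

Write the dynamics on the Lorentzian manifold as $\dot X=F(X)$, with flow $\Phi_t$. The state space is the convex set $\mathbb H\times\mathbb R^m$, where $m$ counts the nonzero time constants. The synaptic variables stay bounded, so by Lemma 1 the forward orbit of a compact set has compact closure.

*Step 1: Variational equations.* Let $m=2$. The equation $(1+\tau_d\partial_t)(1+\tau_r\partial_t)S=P$ is symmetric in the time constants. After a linear change of the variable $U$, we may thus write

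$$
\dot S=\alpha(U-S),\qquad\dot U=\beta(P-U),\qquad\alpha\ge\beta>0 .
$$

Describe a tangent vector by $(e,y_1,y_2)=(\delta w/x,\ J\delta S/\gamma,\ J\delta U/\gamma)$. By (5),

$$
\dot e=(2ix-a)e+ay_1,\qquad\dot y_1=\alpha(y_2-y_1),\qquad\dot y_2=\beta(\ell(e)-y_2).
$$

Here $\ell(e)=(J/\gamma)\,x\nabla P\cdot e$ is a real-linear functional on $\mathbb C$ of norm at most $n$.

The exterior product of two tangent vectors, the second one primed, has the components

$$
A=\operatorname{Im}(\bar ee'),\quad B=ey_1'-e'y_1,\quad C=ey_2'-e'y_2,\quad E=y_1y_2'-y_1'y_2 .
$$

They satisfy

$$
\begin{aligned}
\dot A&=-2aA-a\operatorname{Im}B,\\
\dot B&=(2ix-a-\alpha)B+\alpha C,\\
\dot C&=(2ix-a-\beta)C+aE+\beta\,[e\,\ell(e')-e'\ell(e)],\\
\dot E&=-(\alpha+\beta)E-\beta\,\ell(B).
\end{aligned}
$$

The square bracket has modulus $\|\ell\|\,|A|\le n|A|$.

*Step 2: Contraction of areas.* Choose $\mu>1/2$ with $n\mu<1$, and let $N=\max\{|A|/\mu,|B|,|C|,|E|\}$. Whenever one of the four entries equals $N>0$, its derivative is at most, respectively,

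$$
-(2-1/\mu)aN,\qquad-aN,\qquad-(1-n\mu)\beta N,\qquad-(2-n)\beta N .
$$

The last bound uses $\alpha\ge\beta$. Since $a$ is bounded below on compact sets, $N$ decays exponentially, locally uniformly in the initial point.

For $m=1$, we have $\dot y_1=\beta(\ell(e)-y_1)$ and $\dot B=(2ix-a-\beta)B+\beta[e\ell(e')-e'\ell(e)]$. The same argument applies to $\max\{|A|/\mu,|B|\}$. For $m=0$, we have $y_1=\ell(e)$ and $|B|\le n|A|$, so $\frac d{dt}|A|\le-(2-n)a|A|$.

In all cases, the pullback by $\Phi_t$ of any smooth two-form tends to zero exponentially, locally uniformly.

*Step 3: A Lyapunov function.* Let $\omega=F\cdot dX$, and define the one-forms

$$
\omega_T=\omega+\iota_F\int_0^T\Phi_t^*\,d\omega\;dt .
$$

Then $\omega_T(F)=|F|^2$, and Cartan's formula gives $d\omega_T=\Phi_T^*d\omega$. By Step 2, $\omega_T$ converges locally uniformly to a continuous form $\omega_\infty$, and $d\omega_T\to0$. By Stokes' theorem, $\omega_\infty$ has zero integral around every triangle. The state space is convex, so $\omega_\infty=-d\mathcal L$ for a $C^1$ function $\mathcal L$, and

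$$
\nabla\mathcal L\cdot F=-|F|^2 .
$$

*Step 4: Convergence.* Take any solution of (1), and let $w(t)$ solve (2) with its input and $w(0)=0$. By (6), all Lorentzians in the mixture $\mathcal W_t$ approach $w(t)$ exponentially, uniformly in $v_0$. By (4), $\langle p\rangle=P(w)+O(e^{-a_0t})$.

For $t\ge1$, the point $X$ formed by $w$ and the synaptic variables stays in a compact set and obeys $\dot X=F(X)+O(e^{-a_0t})$. Hence $\dot{\mathcal L}=-|F|^2+O(e^{-a_0t})$, and $\int_1^\infty|F(X)|^2dt<\infty$. As $F(X(t))$ is Lipschitz in $t$, it tends to zero.

Equilibria correspond to the zeros of the real-analytic function $D$ of Appendix A. These lie in a bounded interval, so there are finitely many. Thus $X(t)$ converges to one of them, and (4) gives convergence in total variation. This proves (i).

*Step 5: Optimality.* For $I_0\ge|J|$, Lemma 2 applies. The equilibrium lies on the compact arc $\{w(u):|u-I_0|\le|J|\}$. As $I_0\to\infty$, we have $x\to\infty$ and $V\to0$ uniformly on this arc. Dominated convergence in (3) gives

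$$
xQ_V\to J\,[p(+\infty)-p(-\infty)]/\pi>2\gamma .
$$

The trace is therefore positive for large $I_0$, which proves (ii).

For (iii), start from $p=\mathbf 1_{v<-v_c}$ if $J<0$, or $p=\mathbf 1_{v>v_c}$ if $J>0$, with $v_c$ large. Fix $I_0\ge|J|$ such that $xQ_V>2\gamma$ on the arc. This inequality persists for smooth single-peaked pulses that are close to $p$ in $L^1(d\theta)$. ∎

### C Proof of Theorem 2

Steps 1–5 prove (i). Put $\nu(x,V)=e^{V^2/x^2}$.

*Step 1: A weighted monotonicity.* The second derivative of $-\log(1+h^2)$ is at least $-2$. Hence the product of $\nu$ with any Poisson kernel is log-convex in $V$. Since $q\ge0$, the function $\nu Q$ is convex in $V$.

The inequality $q(v)\le q(-v)$ gives $Q(x,V)\le Q(x,-V)$ for $V\ge0$. By convexity,

$$
(\nu Q)(x,V)\le(\nu Q)(x,V_-)\qquad\text{whenever }V_-<0\text{ and }|V|\le|V_-| .\tag{9}
$$

In particular, $Q_V\le2|V|Q/x^2$ for $V<0$. At the unique equilibrium, $V<0$ and $Q<x^2$, so the trace is less than $-2|V|$. By Lemma 2, the equilibrium is a sink.

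*Step 2: A moment inequality.* Let $|h_0|<b$, and let $\mathbb E$ be the average over $[h_0,b]$ with weight $e^{h^2}$. I claim that

$$
\mathbb E[h^3]<\mathbb E[h]\;\mathbb E[1+2h^2].\tag{10}
$$

Only the interval $[|h_0|,b]$ contributes to the odd moments, so $0<\mathbb E[h^3]<b^2\,\mathbb E[h]$. It remains to show that $\mathbb E[1+2h^2]\ge b^2$. This is the inequality $T(b)\ge T(h_0)$ for the odd function

$$
T(t)=\int_0^t(1+2h^2-b^2)\,e^{h^2}dh .
$$

For $b\le1$, $T$ is increasing. For $b>1$, it decreases on $[0,t_0]$ and increases afterwards, where $t_0^2=(b^2-1)/2$. It then suffices to check that $T(b)\ge-T(t_0)$. Expanding the exponential gives

$$
T(b)=b+\sum_{k\ge0}\frac{b^{2k+5}}{k!\,(k+2)(2k+3)},\qquad
-T(t_0)=\sum_{k\ge0}\frac{4\,t_0^{2k+3}}{k!\,(2k+1)(2k+3)} .
$$

Since $t_0^2\le b^4/8$ and $t_0\le b$, we have $4t_0^{2k+3}\le b^{2k+5}/2$. Also $k+2\le2(2k+1)$. The first series thus dominates the second term by term, which proves (10).

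*Step 3: Folding along the nullcline.* Define

$$
H(x,V)=\int_{-\gamma/2x}^{V}(\gamma+2xs)\,\nu(x,s)\,ds,\qquad\Psi=H_x+\nu\,(V^2-x^2+Q).
$$

Along orbits of (7), $dH/dx=\Psi$ wherever $\dot x\ne0$. For fixed $x$, each positive value of $H$ is taken at exactly two points $V_-<-\gamma/2x<V_+$. Let $\Psi_\pm(x,H)$ be the values of $\Psi$ there. I claim that $\Psi_+<\Psi_-$.

The two points satisfy

$$
\int_{V_-}^{V_+}(\gamma+2xV)\,\nu\,dV=0 .\tag{11}
$$

Hence $\int_{V_-}^{V_+}V\nu\,dV<0$, which means that $|V_+|<|V_-|$. Differentiating $\Psi$ in $V$ gives

$$
\Psi_+-\Psi_-=\big[\nu Q\big]_{V_-}^{V_+}+2\int_{V_-}^{V_+}\Big(V-\frac{V^3}{x^2}-\frac{\gamma V^2}{x^3}\Big)\nu\,dV .
$$

The first term is nonpositive by (9). In the integral, substitute $h=-V/x$, which ranges over an interval as in Step 2. Equation (11) says that $\gamma/x^2=2\,\mathbb E[h]$. The integral is therefore a positive multiple of $\mathbb E[h^3]-\mathbb E[h]\,\mathbb E[1+2h^2]$, which is negative by (10).

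*Step 4: No periodic orbits.* Suppose that (7) has one. Whenever $\dot x=0$ on it, $\ddot x=2x\dot V\ne0$, so the velocity $(\dot V,\dot x)$ turns with angular speed $2x>0$. The tangent of a simple closed curve makes one full turn. Hence $\dot x$ vanishes exactly twice, and the orbit consists of two graphs over an interval $[x_1,x_2]$, one on each side of the nullcline.

Let $H_\pm(x)$ be the values of $H$ on the two graphs, so that $H_\pm'=\Psi_\pm(x,H_\pm)$. Both functions vanish at the endpoints, where their derivative is $\nu\dot V\ne0$. They are thus bounded below by a positive multiple of $(x-x_1)(x_2-x)$.

The minimum of $H$ in $V$ is nondegenerate, so $\partial_H\Psi_-=O(H^{-1/2})$. For $\Delta=H_+-H_-$, Step 3 now gives

$$
\Delta'<\Psi_-(x,H_+)-\Psi_-(x,H_-)=\kappa(x)\,\Delta ,
$$

with $\kappa$ integrable on $[x_1,x_2]$. Thus $\Delta\,e^{-\int\kappa}$ is strictly decreasing. But it vanishes at both endpoints, a contradiction.

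*Step 5: Convergence.* By Lemma 1 and the Poincaré–Bendixson theorem, the sink is globally asymptotically stable for (7). It is therefore the only nonempty compact invariant set.

For a general solution of (1), Step 4 of Appendix B shows that $w(t)$ obeys (7) up to a forcing that tends to zero. Limits of its time shifts are complete orbits of (7) in a compact set, so they equal the sink. This proves (i).

*Step 6: Opposite skewness.* Under the assumptions of (ii),

$$
Q_V(x,0)=\frac1\pi\int_0^\infty[q(v)-q(-v)]\,\frac{2xv}{(v^2+x^2)^2}\,dv>0 .
$$

The equilibrium has $u\in[\inf q,\sup q]$, and $w(u)\to i\sqrt u$ uniformly on this interval as $\gamma\to0$. The trace is thus positive for small $\gamma$, and Lemma 2 gives (ii).

*Step 7: Optimality.* For the pulse in (iii), $P=1-M(x+M)/\rho$ with $\rho=(x+M)^2+V^2$. Take $x$ large and $V=-\gamma/2x$. For each $J<0$, choose $I_0$ so that this point is an equilibrium. The trace $4V-2|J|M(x+M)V/\rho^2$ crosses zero transversally at

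$$
|J|=\frac{2\rho^2}{M(x+M)},\qquad I_0=|J|+x^2-V^2-2\rho .
$$

The determinant there is $4x^2-4V^2-2xQ_x$, which is positive because $Q_x<0$ for large $x$. Hopf's theorem gives periodic orbits at parameters arbitrarily close to these. Since $|J|\sim2x^3/M$ and $I_0-|J|=O(x^2)$, this proves (iii). ∎

### D Proof of Theorem 3

*Step 1: The gain of one population.* Let $\mathcal W_t$ and $\tilde{\mathcal W}_t$ be driven by bounded inputs $u$ and $\tilde u$. Each may start from a distribution independent of the disorder, or from the stationary state of a constant input. I claim that

$$
\limsup_{t\to\infty}\|\mathcal W_t-\tilde{\mathcal W}_t\|\le J_*^{-1}\limsup_{t\to\infty}|u-\tilde u| .\tag{12}
$$

In the Cauchy case this follows from (4) and (6).

In the Gaussian case, let $g$ be the density of $\eta$. It suffices to bound the difference of the means uniformly over pulses that are smooth in $\theta$. For such a pulse, $P=\operatorname{Im}f$, where $f$ is holomorphic in $\mathbb H$ and continuous on its closure, including $\infty$. By (4), $|f(w)-f(\tilde w)|\le d(w,\tilde w)/\pi$.

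Let $w(t;z)$ solve (2) with initial value $v_0$, or $i\sqrt{z+u_0}$ for a stationary start. For $t>0$ it is a holomorphic self-map of $\mathbb H$ in the variable $z$, and it extends continuously to real $z$ with values in the Riemann sphere. By Cauchy's theorem,

$$
\int g(\eta)\,f(w(t;\eta))\,d\eta=\int g(\eta+i\sigma)\,f(w(t;\eta+i\sigma))\,d\eta .
$$

Since $|g(\eta+i\sigma)|=\sqrt e\,g(\eta)$,

$$
\|\mathcal W_t-\tilde{\mathcal W}_t\|\le\frac{\sqrt e}{\pi}\int g(\eta)\,d_t(\eta)\,d\eta ,
$$

where $d_t(\eta)$ is the supremum of $d(w(t;\eta+i\sigma),\tilde w(t;\eta+i\sigma))$ over the initial voltages.

By (6), $\limsup_t d_t(\eta)\le\limsup_t|u-\tilde u|/\sigma$ for each $\eta$. For $t\ge1$, Lemma 1 bounds $d_t(0)$, and the Schwarz–Pick lemma gives $d_t(\eta)\le d_t(0)+2d(\eta+i\sigma,i\sigma)$. This bound is integrable against $g$, so Fatou's lemma proves (12).

*Step 2: Closing the loop.* Let $\varepsilon\le1$ be the largest upper limit of $\|\mathcal W_t-\tilde{\mathcal W}_t\|$ among the populations. Equation (8) gives $\limsup|u_k-\tilde u_k|\le\bar J\varepsilon$. By (12), $\varepsilon\le(\bar J/J_*)\,\varepsilon$, so $\varepsilon=0$.

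For constant drives, (12) applied to stationary states shows that the self-consistency map for $(u_k)$ is a contraction in the maximum norm. Its fixed point is the unique asynchronous state, and it may serve as one of the two solutions above. This proves (i).

*Step 3: Several asynchronous states.* Stationary distributions in the Cauchy case do not depend on $c$. In both cases we may thus assume quenched disorder with an even density $g$, where $1/g(0)$ equals $\pi\gamma$ or $\sqrt{2\pi}\,\sigma$.

Take $p=\mathbf 1_{v<-v_c}$, $J<-1/g(0)$ and $I_0=-v_c^2-J/2$, and write $u=-v_c^2+y$. A resting neuron lies below $-v_c$ exactly when $\eta<-y$, and the fraction of spiking neurons tends to zero as $v_c\to\infty$. Hence

$$
u-I_0-J\langle p\rangle\;\longrightarrow\;y-J\big[\Pr(\eta<-y)-\tfrac12\big].
$$

The limit is odd and has slope $1+Jg(0)<0$ at the origin. The left-hand side is continuous and tends to $\pm\infty$ as $y\to\pm\infty$. It therefore has at least three zeros for large $v_c$, which proves (ii).

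*Step 4: Delays and long cascades.* Use the same pulse with $J=n\pi\gamma>0$, and a kernel with Laplace transform $J\hat k(s)$. Choose $I_0$ so that $V=-v_c$, $x=\gamma/2v_c$ is an equilibrium. There, (3) gives $P_x=0$ and $xP_V=-1/\pi$. With $a=2v_c$, the characteristic equation is

$$
1+n\,\hat k(s)\,\frac{a(s+a)}{(s+a)^2+4x^2}=0 .
$$

The fraction tends to $1$ locally uniformly as $v_c\to\infty$.

For $\hat k=e^{-s}$, the limiting equation has the roots $\log n\pm i\pi$, which are unstable for $n>1$. For $\hat k=(1+s)^{-8}$, it has the roots $-1+n^{1/8}e^{\pm i\pi/8}$, which are unstable for $n>\sec^8(\pi/8)$. By Hurwitz's theorem these roots persist for large $v_c$, which proves (iii). ∎
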